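\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{flushleft}
{\Large\bf Box crossing and power-law bounds for avalanches in vector percolation models of neuronal cultures}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Neurons grown on a flat substrate form networks whose links have a direction and pass over one another without making contact. Tyukin et al.\ described such networks by a vector percolation model and associated neuronal avalanches with the edge of a percolation transition. Here we analyze the transition of that model rigorously. We consider a Poisson population of neurons in the plane with independent types and independent directed links. The links have bounded range, respect the symmetries of the square, and satisfy a non-degeneracy condition. Each neuron fires at most once per avalanche. We prove a Russo--Seymour--Welsh theorem for these networks that requires neither planarity of the graph nor symmetry between inputs and outputs. At the critical density, rectangles of any fixed shape are crossed with probability bounded away from $0$ and $1$. The avalanche size $S$ then obeys a hyperscaling relation, and $cs^{-1/2+\delta}\le\PP(S\ge s)\le Cs^{-\delta}$ for some $\delta>0$. For the vector model with equal energies the lower bound is $cs^{-1/3}$, so the size exponent, if it exists, is at most $4/3$. The familiar exponent $3/2$ is recovered when the axon length is sent to infinity first. Below the critical density avalanches have exponential tails, and above it any two infinite avalanches differ by finitely many neurons.

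\section*{Author Summary}
Cascades of spikes in neuronal cultures are usually explained with networks that have no geometry. A real culture is flat, and its axons carry signals one way only. We study a model with both features, in which axons have bounded length and a cell spikes at most once in a cascade. We show that there is exactly one cell density at which cascades are all finite and yet have no typical size. At this density very large cascades are more frequent than the standard branching law predicts. When axons are long, that law is still accurate for cascades of moderate size. At higher densities, every unbounded burst recruits essentially the same cells, wherever it starts.

\section*{Introduction}
Percolation gives a natural language for the emergence of collective activity in growing neuronal networks \cite{Breskin}. It also suggests an explanation of neuronal avalanches, the cascades of activity whose sizes and durations follow approximate power laws with exponents $3/2$ and $2$ \cite{Beggs}. These are the exponents of a critical branching process.

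Tyukin et al.\ \cite{Tyukin} proposed a hierarchy of models built on this idea. At the first level, a neuron receives signals in a disc around its soma and emits them at the tip of a randomly oriented axon. They called the resulting problem vector percolation and estimated its threshold numerically. They then made firing depend on an energy variable, and argued that this keeps a network at the edge of the percolation transition, where avalanches obey scaling laws. Their avalanches, however, were simulated on a complete graph. It remained open whether the geometric model has scale-free avalanches at its threshold, and whether these follow the branching law.

In two dimensions such questions are answered by the box-crossing theory of Russo, Seymour and Welsh (RSW) \cite{Russo,SW,Kesten}. It is now available for very general planar models \cite{KST}, and for some directed ones whose paths share a vertex whenever they cross \cite{CD,DTT}. Planarity was relaxed by Duminil-Copin, Sidoravicius and Tassion \cite{DST}, who joined nearby paths by a local surgery. This led to the box-crossing property for Bernoulli percolation on slabs, with an extension to finite-range lattices, by Newman, Tassion and Wu \cite{NTW}; the lower bound was found independently in \cite{BS}. These are the results closest to ours, and they concern undirected links. So does the recent proof that critical Bernoulli percolation on $\mathbb Z^d$ has no infinite cluster \cite{KN,Gouere}. If all directed edges of a fixed graph are independent and opposite edges are equally likely, many questions reduce to undirected percolation \cite{McD,LRS}; see \cite{NGZ} for simulations of directed lattices. That reduction is unavailable here, because all outputs of a neuron depend on a single axon.

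In this work we develop box-crossing theory for networks that are both directed and non-planar. To our knowledge no such theory was available beyond models that reduce to undirected ones. We treat Poisson networks in the plane with bounded range, square symmetry and a non-degeneracy condition, and we do not assume that reversing all links preserves the law. For avalanches in which a neuron fires at most once, we obtain power-law bounds from both sides at the threshold, and we show that the exponents $3/2$ and $2$ cannot hold asymptotically.

The surgery at a minimal path, and the distinction between few and many contacts with it, come from \cite{DST,NTW}. Two ingredients are new. The first is a gluing inequality for directed paths with a power-law error. It is strong enough to replace the circuits and the uniqueness of the infinite cluster on which undirected arguments rely. The second replaces the reflection of a frozen path, used in \cite{Russo,SW,NTW}. A reflection turns an outgoing path into another outgoing path, and these cannot be concatenated. We instead join two different deterministic walls, one avoided by outgoing paths and one by incoming paths.

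Section Results introduces the model, states the results and relates them to observations. Materials and Methods lists the standard tools that we use, and Conclusion describes what is left open. All proofs are collected in the Appendix.

\section*{Results}

\subsection*{Model}

\paragraph{Geometric model}
A neuron is a pair $u=(x_u,m_u)$, where $x_u\in\Real^2$ is its position and $m_u$ is its type, an element of a standard Borel probability space $(M,\mu)$. Write $du=dx\,\mu(dm)$. The neurons form a Poisson process of intensity $\lambda\,du$. Given the neurons, each directed link $u\to v$ is present independently with probability $\varphi(u,v)$. We make three assumptions on the measurable function $\varphi$.
\begin{itemize}
\item[(A1)] {\it Bounded range.} $\varphi$ is translation invariant and vanishes if $|x_u-x_v|>1$.
\item[(A2)] {\it Symmetry.} $\varphi$ is invariant under each symmetry of the square, combined with a suitable $\mu$-preserving map of the types.
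\item[(A3)] {\it Non-degeneracy.} For every $r$ there are $k\ge1$ and $c>0$ such that
\[
\int\varphi(u,g_1)\varphi(g_1,g_2)\cdots\varphi(g_k,v)\,dg_1\cdots dg_k\ge c\quad\text{whenever }|x_u-x_v|\le r.
\]
\end{itemize}
The main example is the {\it vector model}, Case 3 of \cite{Tyukin}. A type consists of a uniform axon direction $e\in S^1$ and an independent energy $E$, and
\begin{equation}\label{eq:vector}
\varphi(u,v)=p\,\sigma(E_v)\,{\bf 1}\{|x_u+He_u-x_v|\le 2R\}.
\end{equation}
Here $H\ge0$ is the axon length, $R>0$ is the radius of the head and tail discs, $p\in(0,1]$, and $0<\inf\sigma\le\sigma\le1$. In units with $H+2R=1$, (A1) and (A2) are clear. The integral in (A3) is at least a constant times the density, at $x_v-x_u-He_u$, of a sum of $k+1$ uniform points in a disc of radius $2R$ and $k$ uniform points on a circle of radius $H$. For large $k$ this density is continuous and positive on any given disc, so (A3) holds.

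A {\it path} is a sequence of distinct neurons, each with a link to the next. For subsets of the plane, ``$A\leadsto B$ in $D$'' means that some path with all positions in $D$ starts in $A$ and ends in $B$. We put $\Lambda_n=[-n,n]^2$, write $\|\cdot\|$ for the maximum norm, and write $X^r$ for the closed Euclidean $r$-neighborhood of $X$. A rectangle is {\it crossed} from one side to the opposite side if a path inside it starts within distance $1$ of the first and ends within distance $1$ of the second. Let $\cH(a,b)$ be the event that $[0,a]\times[0,b]$ is crossed from left to right.

\paragraph{Gluing of directed paths}
Two paths that cross in the plane need not exchange any signal. The first statement limits how often this happens. A {\it track} is a finite sequence of points with steps of length at most $1$, such as the positions along a path. Two tracks are {\it $r$-apart} if the distance between their point sets exceeds $r$.

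Let $A,A',B,D_1,D_2$ be bounded Borel sets, and let $\mathfrak B$ be a Borel family of tracks in $D_2$ that end in $B$. Let $\cA=\{A\leadsto A'\text{ in }D_1\}$, and let $\cB$ be the event that some path has its track in $\mathfrak B$. Put
\[
w=\sup_\gamma\ \PP(\text{some path has a track in $\mathfrak B$ that is $r$-apart from }\gamma),
\]
where $\gamma$ ranges over deterministic tracks from $A$ to $A'$ in $D_1$. Given $\rho>0$, define
\[
\hat A=A\cup(A^\rho\cap D_2),\quad \hat B=B\cup(B^\rho\cap D_1),\quad \hat D=D_1\cup D_2^\rho,\quad \cG=\{\hat A\leadsto\hat B\text{ in }\hat D\}.
\]

\begin{prop}\label{prop:glue}
Assume (A1) and (A3). Fix $r\ge1$ and a compact interval of positive densities $\lambda$. There are $\rho<\infty$ and $\kappa\in(0,1)$, independent of the sets and of $\mathfrak B$, with the following properties.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:glue}
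(1-w)\,\PP(\cA\setminus\cG)\le\PP(\cA)\,(1-\PP(\cB))^\kappa.
\end{equation}
\item Suppose that no track in $\mathfrak B$ is $r$-apart from a track from $A$ to $A'$ in $D_1$, so that $w=0$. Then (\ref{eq:glue}) remains true if finitely many fixed neurons are added outside $Z=D_1^{2\rho}\cap D_2^\rho$. Moreover, every event $\cF$ determined by the network outside $Z$ satisfies
\begin{equation}\label{eq:glueF}
\PP((\cF\cap\cA)\setminus\cG)\le\PP(\cF\setminus\cB)^\kappa.
\end{equation}
\end{enumerate}
\end{prop}
The Appendix contains the proof.

Inequality (\ref{eq:glue}) is an alternative. Either paths of the two kinds can be joined with good probability, or there is a deterministic wall, shaped like a path of the first kind, that paths of the second kind can avoid. Both outcomes are used in the proof of the following RSW theorem.

\begin{prop}\label{prop:rsw}
Assume (A1)--(A3), and let $a,b,a',b'>0$. Let $n_i\to\infty$, and let $\lambda_i$ stay in a compact subset of $(0,\infty)$.
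\begin{enumerate}
\item If $\liminf\PP_{\lambda_i}(\cH(an_i,bn_i))>0$, then $\liminf\PP_{\lambda_i}(\cH(a'n_i,b'n_i))>0$.
\item If $\PP_{\lambda_i}(\cH(an_i,bn_i))\to1$, then $\PP_{\lambda_i}(\cH(a'n_i,b'n_i))\to1$.
\end{enumerate}
\end{prop}
Both parts are proved by one argument in the Appendix.

\paragraph{Avalanches}
Add a neuron $o$ at the origin, with type drawn from $\mu$. The {\it avalanche} of a neuron is the set of neurons reachable from it, and its {\it ancestors} are the neurons from which it is reachable. Let $S$ be the size of the avalanche of $o$, and let its duration $T$ be the supremum of the directed graph distances from $o$ to its members.

For (\ref{eq:vector}) this corresponds to the firing rule of \cite{Tyukin}, by which a neuron with $j$ active inputs fires with probability $1-(1-p\sigma(E))^j$, in the following regime. There is one trigger, the initial energies are independent, a spike leaves too little energy for another, and recovery during the avalanche is neglected. The neurons firing at step $t$ are then those at distance $t$ from $o$.

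Define the outgoing and incoming arm probabilities and their limits by
\[
\pi^+(n)=\PP(o\leadsto\Real^2\setminus\Lambda_n),\qquad \pi^-(n)=\PP(\Real^2\setminus\Lambda_n\leadsto o),\qquad\theta^\pm=\lim_{n\to\infty}\pi^\pm(n).
\]
Below, $c,C,\delta$ are positive constants that depend on the model, and $\asymp$ means equality up to such constants.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). There is $\lambda_c\in(0,\infty)$ such that the following hold.
\begin{enumerate}
\item If $\lambda<\lambda_c$, then $\theta^\pm=0$ and $\PP(S\ge s)$ decays exponentially in $s$.
\item Let $\lambda=\lambda_c$. For all $a,b>0$,
\begin{equation}\label{eq:box}
0<\liminf_{n\to\infty}\PP(\cH(an,bn))\le\limsup_{n\to\infty}\PP(\cH(an,bn))<1.
\end{equation}
For all $n,s,t\ge1$,
\begin{gather}
\pi^\pm(n)\le Cn^{-\delta},\qquad \pi^+(n)\,\pi^-(n)\ge c/n,\label{eq:arms}\\
\PP\big(S\ge n^2\pi^-(n)\big)\asymp\pi^+(n),\label{eq:hyper}\\
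cs^{-1/2+\delta}\le\PP(S\ge s)\le Cs^{-\delta},\qquad ct^{-1+\delta}\le\PP(T\ge t)\le Ct^{-\delta}.\label{eq:tails}
\end{gather}
In the vector model with equal energies, $\PP(S\ge s)\ge cs^{-1/3}$ and $\PP(T\ge t)\ge ct^{-1/2}$.
\item If $\lambda>\lambda_c$, then $0<\theta^\pm\le C(\lambda-\lambda_c)^\delta$. Almost surely there is exactly one infinite strongly connected component, and every infinite avalanche consists of all neurons with infinitely many ancestors together with finitely many others.
\end{enumerate}
\end{thm}
The Appendix derives the theorem from Propositions \ref{prop:glue} and \ref{prop:rsw}.

Relation (\ref{eq:hyper}) is a directed form of the hyperscaling relation of planar percolation \cite{Kesten}. The outgoing arm gives the chance that an avalanche travels a distance $n$, while the incoming arm gives the fraction of neurons that it then recruits. Statement 1 is known for the undirected random connection model \cite{KP}, and the structure in statement 3 has a counterpart for independent directed edges \cite{LRS}. The main content is statement 2.

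\paragraph{Long axons}
Consider (\ref{eq:vector}) with equal energies, and absorb $\sigma$ into $p$. The mean number of links leaving a neuron is $z=4\pi R^2p\lambda$. Let $z_c$ be its value at $\lambda_c$.

\begin{prop}\label{prop:long}
Fix $p\in(0,1]$ and let $H/R\to\infty$. Then $z_c\to1$ and, for each fixed integer $s\ge1$,
\[
\PP_{\lambda_c}(S=s)\to e^{-s}s^{s-1}/s!.
\]
\end{prop}
The proof, in the Appendix, follows Penrose's treatment of spread-out percolation \cite{Penrose}.

\subsection*{Comparison with empirical data}
Recordings are commonly fitted by $\PP(S=s)\approx s^{-3/2}$ and $\PP(T=t)\approx t^{-2}$ \cite{Beggs}. By (\ref{eq:tails}), neither law is the asymptotic one at the threshold of a network satisfying (A1)--(A3). In the vector model with equal energies, the size and duration exponents, if they exist, lie in $(1,4/3]$ and $(1,3/2]$.

The limit in Proposition \ref{prop:long}, on the other hand, behaves like $s^{-3/2}/\sqrt{2\pi}$. Thus the limits of long axons and of large avalanches do not commute. In this model a measured exponent $3/2$ at criticality describes a finite range of sizes. An excess of large events over the extrapolated $3/2$ law must eventually appear, and is not by itself a sign of a supercritical state. This comparison is qualitative; we have not fitted the model to data.

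\section*{Materials and Methods}

\subsection*{Mecke formula and exploration}
Let $\omega$ denote the network, and let $\nu$ be the measure on finite sets of neurons given by $\int f\,d\nu=\sum_{l\ge0}\frac{\lambda^l}{l!}\int f(\{u_1,\dots,u_l\})\,du_1\cdots du_l$. The subsets of a region of area $a$ have total mass $e^{\lambda a}$. The Mecke formula \cite[Ch.~4]{LP} states that for $F\ge0$,
\begin{equation}\label{eq:mecke}
\EE\sum_{\xi\subset\omega\text{ finite}}F(\xi,\omega\setminus\xi)=\int\EE F(\xi,\omega)\,\nu(d\xi).
\end{equation}
Here $F$ may depend on links, and the links of added neurons are sampled independently.

Suppose that we explore a bounded domain by revealing the neurons in a set and then, repeatedly, the targets of neurons already found. The neurons not found form a Poisson process of smaller intensity, with independent links among them. An increasing event for these neurons therefore has conditional probability at most its original probability. We call this the {\it exploration bound}.

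\subsection*{Correlation and influence inequalities}
Events that are increasing in both neurons and links are positively correlated. This follows from Harris' inequality for the links and then for the Poisson process \cite[Ch.~20]{LP}. Hence, if a union of $j$ increasing events has probability $q$, one of them has probability at least $1-(1-q)^{1/j}$.

Let $f$ be a $\{0,1\}$-valued function of finitely many independent variables, computed by a randomized algorithm that reads each given variable with probability at most $\eta$. The OSSS inequality \cite{OSSS,DRT} states that ${\rm Var}f\le\eta\sum_i{\rm Inf}_i$, where ${\rm Inf}_i$ is the probability that resampling variable $i$ changes $f$. We also use Peierls' argument for finitely dependent percolation on $\mathbb Z^2$ \cite{Grimmett}.

\subsection*{Reversal}
The kernel $\varphi(v,u)$ satisfies (A1)--(A3) whenever $\varphi(u,v)$ does. Every general statement may thus be applied to the network with reversed links. By (A2) the two networks have the same crossing probabilities, although their laws may differ.

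\section*{Conclusion}
We have shown that directed Poisson networks in the plane satisfying (A1)--(A3), and the vector percolation model in particular, have a single critical density with the box-crossing property. At that density avalanches are finite, their tails lie between two powers, and they are heavier-tailed than those of a critical branching process with finite offspring variance.

We have not proved that the exponents exist, nor located the crossover from the $3/2$ law. The results describe the edge of the percolation transition, but they do not show that energy feedback brings a culture there. Repeated firing within an avalanche, and the correlations that earlier avalanches create among the energies, lie outside our assumptions.

\section*{Appendix. Proofs of technical statements}

\subsection*{Proof of Proposition \ref{prop:glue}}

Take $k$ from (A3) for the distance $r+1$, and put $\rho=k+r+2$.

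{\it The selected path.} Give every neuron an independent fair coin. Call a path $(v_0,\dots,v_\ell)$ in $D_1$ {\it reduced} if $v_0\in A$, if $v_\ell$ is its only vertex in $A'$, and if it has no chord, that is, no link $v_i\to v_j$ with $j>i+1$. Shortest paths from $A$ to $A'$ are reduced, and no reduced path is a proper initial part of another. Compare two reduced paths at the first place where they differ. If this is the first vertex, use the lexicographic order of positions. Otherwise use that order or its reverse, according to the coin of the last common vertex. On $\cA$, let $\Gamma=(v_0,\dots,v_\ell)$ be the least reduced path, and let $\Gamma^r$ be the $r$-neighborhood of its positions.

A {\it contact} is a neuron in $\Gamma^{r+1}\setminus\Gamma^r$ from which a path leads to $B$ in $D_2\setminus\Gamma^r$. By a fixed rule, choose a maximal family of contacts $u_1,\dots,u_N$ with mutual distances greater than $3\rho$. Let $\cE$ be the event that $\cA$ occurs, $B\cap\Gamma^r=\emptyset$, and no path with track in $\mathfrak B$ avoids $\Gamma^r$.

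{\it Removing the contacts.} Condition on $\Gamma$, its coins and the links among its vertices. By (\ref{eq:mecke}), the rest of the network has its original law conditioned on the absence of a smaller reduced path. That condition is preserved when neurons are deleted. Condition further on the network formed by $\Gamma$ and all neurons outside $\Gamma^r\cap D_2$. This determines $\cE$ and the contacts. Let $U$ be the part of $\Gamma^r\cap D_2$ within distance $3\rho+1$ of some $u_i$. Since deletion preserves the condition, $U$ contains no neuron outside $\Gamma$ with conditional probability at least $e^{-\lambda|U|}\ge e^{-C_1N}$.

If this happens and $\cE$ holds, then $\cB$ fails. Indeed, a path with track in $\mathfrak B$ would have a last vertex in $\Gamma^r$, followed by a contact. That vertex would lie in $U$ by maximality of the family, and it would not belong to $\Gamma$ because $r\ge1$. Hence
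\begin{equation}\label{eq:few}
\EE[e^{-C_1N};\cE]\le\PP(\cA\setminus\cB).
\end{equation}

{\it Bridging the contacts.} We next prove that for some $c_1>0$,
\begin{equation}\label{eq:many}
\EE[(1+c_1)^N;\cA\setminus\cG]\le\PP(\cA).
\end{equation}
Suppose that $\omega\in\cA\setminus\cG$. Let $\cI$ be the set of neurons from which $B$ is reachable in $\hat D$. It contains the contacts, and none of its members is reachable from $\hat A$ in $\hat D$. In particular, no contact lies in $A^\rho$. The disc of radius $\rho$ about a contact is therefore inside $\hat D$ and disjoint from $A$.

A {\it bridge} at a contact $u$ is a chordless path $g_1\to\dots\to g_l$ of new neurons, $1\le l\le k$, within distance $k$ of $u$, such that $g_1$ and only $g_1$ receives a link from $\Gamma$, while $g_l$ and only $g_l$ sends a link to $\cI$. If $k$ new neurons form a chain from $\Gamma$ to $u$, a shortest path through them from $\Gamma$ to $\cI$ gives a bridge. Apply (A3), sum over the possible subsequences, and integrate out the unused neurons over the disc of radius $k$. This shows that the $\nu$-mass of bridges at $u$, averaged over the new links, is at least a constant $c_0>0$.

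Choose $j$ of the contacts $u_1,\dots,u_N$, and at each of them do the following.
\begin{itemize}
\item[(i)] Delete from the disc of radius $\rho$ all neurons outside $\Gamma\cup\cI$.
\item[(ii)] Insert a bridge.
\item[(iii)] Let $v_i$ be the first vertex of $\Gamma$ with a link to $g_1$. If $i<\ell$, set its coin so that $v_{i+1}$ is preferred to $g_1$.
\end{itemize}
Call the result $\omega'$. Different discs are more than distance $1$ apart.

{\it The path $\Gamma$ is still selected in $\omega'$.} Suppose that $\Gamma^*$ is a smaller reduced path in $\omega'$. Let $v_0,\dots,v_i$ be the common initial part, possibly empty, and let $v^*$ be the next vertex of $\Gamma^*$.

If the coin of $v_i$ was set in (iii), all targets of $v_i$ lie in the disc treated in (i). None is in $\cI$, so they belong to $\Gamma\cup\{g_1\}$. As $\Gamma$ has no chord, $v^*=g_1$, and this contradicts the choice of the coin. Thus the comparison between $v^*$ and the next vertex of $\Gamma$ follows the same rule as in $\omega$. Also, $v^*$ is not new. Otherwise the common part is nonempty, since no new neuron lies in $A$. Then $v^*=g_1$ for some bridge, and since $\Gamma^*$ has no chord, $v_i$ is the vertex of (iii).

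By minimality of $\Gamma$ in $\omega$, the path $\Gamma^*$ must contain a new neuron. The vertex preceding the first one survived (i) and is reachable from $A$ in $\omega$, so it is a vertex $v_m$ of $\Gamma$. If the common part is nonempty then $m\ge i+2$, because $\Gamma^*$ has no chord and no repeated vertex. Follow $\Gamma^*$ from $v^*$ to $v_m$, and then $\Gamma$ to $v_\ell$. This walk lies in $\omega$ and avoids $v_0,\dots,v_i$. Apart from $v^*$, none of its vertices receives a link from them. Appending to $v_0,\dots,v_i$ a shortest path from $v^*$ to $A'$ through its vertices gives a reduced path in $\omega$ smaller than $\Gamma$, a contradiction.

{\it The bridges can be recognized in $\omega'$.} An {\it outlet} is a neuron outside the selected path that receives a link from it and reaches $B$ in $\hat D$ while avoiding it. The first neuron of each bridge is an outlet, because $\cI$ is intact and disjoint from $\Gamma$. No other new neuron is an outlet. An old outlet would be reachable from $A$ in $\omega$, so its path to $B$ would have to enter a bridge. It could first do so only from $\Gamma$, which it avoids, or from $\cI$, which is not reachable from $A$ in $\omega$. Hence $\omega'$ has exactly $j$ outlets, one in each bridge.

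For $i<l$, the neuron $g_{i+1}$ is the only target of $g_i$ outside $\Gamma\cup\{g_1,\dots,g_i\}$. Given $\omega'$, there are thus at most $k^j$ possibilities for the inserted set and at most $2^j$ for the set of coins turned over. The deleted neurons lie within distance $2\rho$ of the outlets.

{\it Counting.} Let $F(\omega_0,\xi,\zeta)$ indicate that $\omega_0\cup\xi\in\cA\setminus\cG$, and that $\xi$ and $\zeta$ are the deleted and inserted sets for some choice of $j$ contacts. Two applications of (\ref{eq:mecke}) give
\[
\EE\sum_{\xi\subset\omega}\int F(\omega\setminus\xi,\xi,\zeta)\,\nu(d\zeta)=\EE\sum_{\zeta\subset\omega}\int F(\omega\setminus\zeta,\xi,\zeta)\,\nu(d\xi).
\]
The left side is at least $c_0^j\,\EE[\binom Nj;\cA\setminus\cG]$. On the right, $\omega$ is the network before step (iii). Split according to the set of coins turned over in that step; turning over any given set preserves the law of the coins. The preceding paragraph then bounds the right side by
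\[
\big(2k\,e^{4\pi\lambda\rho^2}\big)^j\ \PP(\cA\text{ occurs with exactly $j$ outlets}).
\]
Divide by the prefactor and sum over $j\ge0$ to obtain (\ref{eq:many}).

{\it Statement 1.} Define $\kappa$ by $\kappa C_1=(1-\kappa)\log(1+c_1)$. H\"older's inequality, (\ref{eq:few}), (\ref{eq:many}) and positive correlation give
\begin{equation}\label{eq:holder}
\PP(\cE\setminus\cG)\le\PP(\cA\setminus\cB)^\kappa\,\PP(\cA)^{1-\kappa}\le\PP(\cA)(1-\PP(\cB))^\kappa.
\end{equation}
Now explore the set $\cO$ reachable from $\hat A$ in $\hat D$, with its links and coins. It determines $\cA$, $\cG$ and $\Gamma$. On $\cA\setminus\cG$ we have $B\cap\Gamma^r=\emptyset$, and every path with track in $\mathfrak B$ avoids $\cO$. By the exploration bound, such a path avoids $\Gamma^r$ with conditional probability at most $w$. Thus $\PP(\cE\setminus\cG)\ge(1-w)\PP(\cA\setminus\cG)$, which proves (\ref{eq:glue}).

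{\it Statement 2.} Here $\cA\setminus\cG=\cE\setminus\cG$. Neurons were deleted and inserted only in $Z$, so fixed neurons outside $Z$ do not affect the argument. The conditioning that led to (\ref{eq:few}) determines $\cF$, so $\EE[e^{-C_1N};\cE\cap\cF]\le\PP(\cF\setminus\cB)$. H\"older's inequality and (\ref{eq:many}) give (\ref{eq:glueF}). $\square$

\subsection*{Proof of Proposition \ref{prop:rsw}}

Write $n=n_i$. Call an event depending on $i$ {\it likely} if its probability has a positive lower limit (for statement 1), or tends to $1$ (for statement 2). It suffices to prove the conclusion along a subsequence, since this can be applied to any subsequence along which it would fail. We therefore pass to subsequences freely. In particular, if a fixed finite union of increasing events is likely, so is one of them. Replacing $n$ by a small multiple of it, we assume $a,b'\ge100$.

{\it Notation.} Let $D$ be a closed rectangle, and let $A,B$ be segments of its boundary. We say that $[A,B;D]$ holds if, for some fixed tolerance $r$, the event $\{(nA)^r\leadsto(nB)^r\text{ in }(nD)^r\}$ is likely. This property is invariant under translations and symmetries of the square.

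A track of this kind has a {\it shadow}: a curve from $nA$ to $nB$ in $nD$, every point of which is within $r+1$ of the track. To get it, project the points onto $nD$, join consecutive ones, and join the two ends to the points of $nA$ and $nB$ nearest to the ends of the track. Tracks whose shadows meet are not $(2r+2)$-apart. Proposition \ref{prop:glue} with $w=0$ therefore gives the following rule.
\begin{quote}
{\it Gluing.} Suppose that $[A,A';D_1]$ and $[B',B;D_2]$ hold, and that every curve from $A$ to $A'$ in $D_1$ meets every curve from $B'$ to $B$ in $D_2$. Then $[A,B;D]$ holds for any rectangle $D\supset D_1\cup D_2$ with $A,B\subset\partial D$.
\end{quote}

{\it Arches suffice.} An {\it arch} is a relation $[I,J;D]$ in which $I,J$ are disjoint segments of one side of $D$, and $D$ has depth at most $80$ perpendicular to that side. Suppose an arch holds. By subdividing $I$ and $J$, we may assume that their centers have coordinates $0$ and $2d$ along that side and that their lengths are at most $d/2$. The segments
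\[
I,\qquad I+(j+1)d,\qquad J+jd,\qquad J+(j+1)d
\]
are disjoint and appear in this order. A curve from the first to the third therefore meets a curve from the second to the fourth in the same half-plane. By gluing and induction, there is an arch from $I$ to $J+jd$ for every $j$. For large $j$ its path crosses an $a'n\times b'n$ rectangle, as required.

A {\it slant} is a relation $[\{0\}\times I,\{h\}\times J;[0,h]\times K]$, where $h\le80$ and $I,J$ are disjoint subintervals of an interval $K$. Its mirror image leads from $\{h\}\times I$ to $\{0\}\times J$, and the two curves must meet. Gluing them gives an arch. It thus remains to find an arch or a slant.

{\it Nearly square crossings.} For each integer $1\le h\le80$,
\begin{equation}\label{eq:square}
[\text{left side},\text{right side};[0,h]\times[0,h+3]]\quad\text{holds}.
\end{equation}
Indeed, in a path realizing $\cH(an,bn)$ take a minimal subpath whose endpoints are at least $(h+1)n$ apart in the maximum norm. Its extent in each coordinate is at most $(h+1)n+1$. It therefore crosses, in the short direction, an $hn\times(h+3)n$ rectangle with corners in $n\mathbb Z^2$. The number of possible rectangles and directions is bounded, and (\ref{eq:square}) follows by symmetry.

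{\it Turning a corner.} Let $h\in\{27,35\}$, $Q_h=[0,80]\times[0,2h]$ and $Y_h=\{0\}\times[h-\frac12,h+\frac12]$. By (\ref{eq:square}), subdivision and translation, a path from $Y_h$ across the strip $[0,80]\times\Real$ is likely. Stop it if it reaches the top or bottom of $Q_h$. Then $[Y_h,B;Q_h]$ holds with $B$ the bottom, top or right side. The second case gives the first by reflection. So does the third, by gluing with a top-to-bottom crossing of $Q_h$, which (\ref{eq:square}) provides since $2h+3\le80$.

Apply this with $h=27$, and also with $h=35$ to the reversed network followed by a reflection. With $Q=[0,80]\times[0,70]$, $Y=Y_{27}$ and $Y'=\{80\}\times[34.5,35.5]$, we obtain
\begin{equation}\label{eq:corners}
[Y,\text{bottom};Q]\qquad\text{and}\qquad[\text{bottom},Y';Q].
\end{equation}

{\it Two walls.} Use (\ref{eq:square}) with $h=40$, and confine each endpoint to an interval of heights of length $1$. If these intervals are disjoint, we have a slant. Otherwise, after a reflection if necessary, they share a height at most $21.5$. Raise the rectangle by $3$. We get an interval $I\subset[3,25.5]$ of length at most $2$ such that, with $X=\{0\}\times I$ and $X'=\{80\}\times I$,
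\begin{equation}\label{eq:walls}
[\{40\}\times I,X;[0,40]\times[3,46]]\qquad\text{and}\qquad[X',\{40\}\times I;[40,80]\times[3,46]].
\end{equation}
Note that $Y$ lies strictly above $X$, and $Y'$ strictly above $X'$. Let $r$ be a common tolerance for (\ref{eq:corners}) and (\ref{eq:walls}).

By (\ref{eq:glue}), at least one of $w$ and $\PP(\cG)/\PP(\cA)$ is at least $1-(1-\PP(\cB))^{\kappa/2}$. Apply this, with separation $2r+2$, to the second event of (\ref{eq:walls}) as $\cA$ and the second event of (\ref{eq:corners}) as $\cB$. One possibility is the arch $[X',Y';Q]$. Otherwise there are deterministic tracks $\gamma_2$ of the second kind in (\ref{eq:walls}) such that a path from the bottom to $Y'$, $(2r+2)$-apart from $\gamma_2$, is likely.

In the reversed network, apply the same argument to the first events of (\ref{eq:walls}) and (\ref{eq:corners}). One possibility is the arch $[Y,X;Q]$. Otherwise there are deterministic tracks $\gamma_1$ of the first kind in (\ref{eq:walls}) such that a path from $Y$ to the bottom, $(2r+2)$-apart from $\gamma_1$, is likely.

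{\it Joining the walls.} Pass to shadows and divide lengths by $n$. Translate $\gamma_2$, together with the event attached to it, vertically by some $t\in[-2,2]$ so that the endpoints of the two walls on the line $x=40$ coincide. This does not change any probability. Let $\eta_1$ be a curve in the strip $[0,80]\times\Real$ joining $Y$ to height $0$ and avoiding $\gamma_1$. Let $\eta_2$ be a curve in the strip joining $Y'+(0,t)$ to height $t$ and avoiding $\gamma_2$. We claim that $\eta_1$ and $\eta_2$ meet.

Run $\gamma_1$ from the left side until it first meets $\gamma_2$, at a point $P$, and run $\gamma_2$ from the right side until it first visits $P$. These shortened curves have only $P$ in common. Their union joins the two sides of the strip and lies above height $\max(0,t)$. Since $\eta_1$ starts above its left endpoint, $\eta_1$ meets the union, and it can do so only in $\gamma_2\setminus\{P\}$. Thus $\eta_1\cup(\gamma_2\setminus\{P\})$ contains a curve from $Y$ to $X'+(0,t)$. Likewise, $\eta_2\cup(\gamma_1\setminus\{P\})$ contains a curve from $Y'+(0,t)$ to $X$. The endpoints of these two curves alternate along the boundary of the strip, so they meet. The meeting point can only lie in $\eta_1\cap\eta_2$, proving the claim.

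The curve $\eta_1$ represents a path leaving $Y$, and $\eta_2$ a path arriving at $Y'+(0,t)$. Apply Proposition \ref{prop:glue} to these two likely events, with the neighborhoods of the respective walls removed from their domains. By the claim, $w=0$. We obtain
\[
[Y,\{80\}\times[32,38];[0,80]\times[-2,72]],
\]
which is a slant. $\square$

\subsection*{Proof of Theorem \ref{thm:main}}

{\it Routes.} Fix a compact interval of densities, and take $\rho,\kappa$ from Proposition \ref{prop:glue} with $r=4$. A {\it corridor} is an axis-parallel rectangle with a chosen direction along its length. Let $\cA_0=\{A\leadsto A'\text{ in }D\}$. Let $L_1,\dots,L_k$ be corridors at distance greater than $\rho$ from $A$, and let $\epsilon_j$ be the probability that $L_j$ is not crossed in its direction. Let $\cA_j$ be the event that a path in $D\cup L_1^\rho\cup\dots\cup L_j^\rho$ leads from $A$ to within $\rho+1$ of the far end of $L_j$. We call the corridors a {\it route} if, for each $j$, every track of the kind required by $\cA_{j-1}$ crosses $L_j$ between its long sides. In that case (\ref{eq:glue}) gives
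\begin{equation}\label{eq:route}
\PP(\cA_{j-1}\setminus\cA_j)\le\epsilon_j^\kappa\,\PP(\cA_{j-1}).
\end{equation}
We may take $A$ to be the neuron $o$: condition on its type, apply statement 2 of the proposition, and average.

Routes are built as follows. Take a polygonal line with alternately horizontal and vertical sides of length at least $10m$. In the maximum norm, let non-adjacent sides be at least $10m$ apart, and let all vertices but the first be at least $5m$ from $D$. Center on each side a corridor of width $m$ that extends $2m$ beyond both ends, where $m\ge m_0=10(\rho+2)$. Near the end of $L_j$ the domain of $\cA_j$ is just $L_j^\rho$, so a track must cross $L_{j+1}$ to get there. It only remains to check the distance from $A$ and the condition for $L_1$.

An {\it arm to the right side} of $\Lambda_n$ is a path in $\Lambda_{n+1}$ from $o$ to a point of abscissa greater than $n$; the other sides are treated alike. Each of these four events has probability at least $\pi^+(n)/4$. For the right side, the single upward corridor $[n/2,3n/4]\times[-3n,3n]$ is a route. If $\epsilon$ is its failure probability, then for large $n$, by symmetry,
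\begin{equation}\label{eq:double}
\pi^+(2n)\ge\tfrac14(1-\epsilon^\kappa)\,\pi^+(n),\qquad\pi^+(2n)\ge(1-4\epsilon^\kappa)\,\pi^+(n).
\end{equation}

We also need a {\it route to $y$}, where $10n\le\|y\|\le30n$ and one side of each of $\Lambda_n$ and $y+\Lambda_n$ is prescribed. Let $\cA_0$ be the arm to the first side, and let $m=n/10$. Choose a line as above, with a bounded number of sides of length $O(n)$. Its first side cuts through $\Lambda_{2n}$ halfway between $0$ and the prescribed side of $\Lambda_n$. Its last side cuts through $y+\Lambda_{2n}$ in the same way, and its other sides avoid these two squares. A path realizing $\cA_k$ runs along the whole last side. Hence it crosses, in the plane, every path in $y+\Lambda_{n+1}$ from the prescribed side to $y$. The domain of $\cA_k$ stays at distance at least $n/4$ from $y$.

\medskip
{\it The two open phases.} Put $f_n(\lambda)=\PP_\lambda(\cH(n,n))$, and let
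\[
\mathcal L_0=\{\lambda:\liminf f_n(\lambda)=0\},\qquad\mathcal L_1=\{\lambda:\limsup f_n(\lambda)=1\}.
\]

Let $\lambda\in\mathcal L_0$. Tile the plane by translates of $\Lambda_n$. Call a tile bad if a path joins it, in either direction, to the complement of the concentric translate of $\Lambda_{3n}$. This requires one of eight crossings of $2n\times6n$ rectangles. By Proposition \ref{prop:rsw}, its probability is as small as we wish for a suitable $n$. The events are finitely dependent, and all tiles visited by the avalanche of $o$, except for $25$ central ones, are bad. By Peierls' argument the number of visited tiles has an exponential tail. A Poisson tail bound and the same counting show that, for large $C$, the probability that some connected set of $j$ tiles containing the origin holds more than $Cj$ neurons is at most $e^{-j}$. So $S$ has an exponential tail, $f_n\to0$ by (\ref{eq:mecke}), and $\theta^-=0$ by reversal. The smallness condition persists under small changes of $\lambda$, so $\mathcal L_0$ is open. It contains all $\lambda<1/\pi$, by counting paths.

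Let $\lambda\in\mathcal L_1$, and put $\epsilon(m)=1-\PP(\cH(14m,m))$. Use a square wave with sides $10m$, taking for $\cA_0$ the crossing of its first corridor. Summing (\ref{eq:route}) gives
\begin{equation}\label{eq:wave}
1-\PP(\cH(hm,15m))\le h\,\epsilon(m)^\kappa\qquad(h\ge10,\ m\ge m_0).
\end{equation}
Let $K$ be a multiple of $16$ with $\kappa K\ge48$. Crossings of $K/16$ disjoint strips are independent, so
\[
\epsilon(Km)\le\big(14K\epsilon(m)^\kappa\big)^{K/16}\le\epsilon(m)^2\qquad\text{if }\epsilon(m)<\epsilon_*=(14K)^{-K/16}.
\]
By Proposition \ref{prop:rsw}, $\epsilon(m)<\epsilon_*$ for some $m\ge m_0$. Then $\epsilon(K^jm)\le\epsilon_*^{2^j}$, and (\ref{eq:wave}) yields, for all fixed $a,b$,
\begin{equation}\label{eq:fast}
1-\PP(\cH(an,bn))\le Ce^{-n^c}.
\end{equation}
The condition $\epsilon(m)<\epsilon_*$ persists under small changes of $\lambda$, so $\mathcal L_1$ is open.

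The set $\mathcal L_1$ contains all large $\lambda$. Indeed, by (A3), two given neurons in adjacent unit squares are joined by a path of bounded length through a Poisson process of density $j$ with probability at least $1-(1-c)^j$. Split a process of density $2j$ into two halves. Pick one neuron of the first half in each unit square that has one, and join neighbors in both directions through the second half. This gives a finitely dependent bond percolation on $\mathbb Z^2$ with density tending to $1$, and Peierls' argument applies.

By monotonicity, $\mathcal L_0=(0,\lambda_1)$ and $\mathcal L_1=(\lambda_2,\infty)$ with $0<\lambda_1\le\lambda_2<\infty$. Proposition \ref{prop:rsw}, applied at $\lambda_1$ and $\lambda_2$, gives (\ref{eq:box}) uniformly on $[\lambda_1,\lambda_2]$. Let $\pi^+(m,n)=\PP(\Lambda_m\leadsto\Real^2\setminus\Lambda_n)$, and define $\pi^-(m,n)$ with reversed links. By positive correlation, the eight crossings of a large annulus all fail with probability at least $c$. Disjoint annuli are independent, so for some $\delta\in(0,1)$,
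\begin{equation}\label{eq:upper}
\pi^\pm(m,n)\le C(m/n)^\delta,\qquad 1\le m\le n,\quad\lambda\in[\lambda_1,\lambda_2].
\end{equation}

\medskip
{\it Equality of $\lambda_1$ and $\lambda_2$.} Let $n$ be an integer and $f$ the indicator of $\cH(n,n)$. To each unit cell attach the list of its neurons in random order. Each neuron carries independent uniform variables, indexed by a cell and a place in its list, which decide its outgoing links. These data are independent between cells.

Choose a uniformly random column and read its cells. Then keep reading the cells adjacent to neurons known to be joined to the column, in either direction, inside the square. Every crossing visits the column, so this determines $f$. By (\ref{eq:upper}), each cell is read with probability at most $Cn^{-\delta}$.

Fix a cell. Let $N$ be its number of neurons and $a_j=\EE[f\mid N=j]$, which increases with $j$. The influence of the cell is at most
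\[
2(\EE f-a_0)=2\sum_j(a_{j+1}-a_j)\PP(N>j)\le2e^\lambda\sum_j(a_{j+1}-a_j)\PP(N=j).
\]
The last sum is the derivative of $\EE f$ with respect to the density in that cell. The OSSS inequality gives $f_n'(\lambda)\ge cn^\delta$ throughout $[\lambda_1,\lambda_2]$ for large $n$. Hence $\lambda_1=\lambda_2$, and we call this value $\lambda_c$. We have proved statement 1 and (\ref{eq:box}). The first part of (\ref{eq:arms}) follows from $\pi^\pm(n)\le\pi^\pm(1,n)$.

\medskip
{\it Statement 2: arm estimates.} Let $\lambda=\lambda_c$. All arm probabilities are positive by (A3), so bounded scales can be absorbed in constants. By (\ref{eq:box}) and (\ref{eq:double}), $\pi^\pm(2n)\ge c\pi^\pm(n)$. We claim that
\begin{align}
\pi^\pm(m)\,\pi^\pm(6m,n)&\le C\pi^\pm(n),&&1\le m\le n/6,\label{eq:qm}\\
\pi^+(m,n)\,\pi^-(m,n)&\ge cm/n,&&4\le m\le n,\label{eq:product}\\
\PP(o\leadsto y)&\asymp\pi^+(\|y\|)\,\pi^-(\|y\|),&&\|y\|\text{ large}.\label{eq:two}
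\end{align}
In (\ref{eq:two}), $y$ also denotes a second added neuron, at $y$, with independent type.

For (\ref{eq:qm}) it suffices to treat the sign $+$, with $m$ large and $n\ge20m$. Start from the arm to the right side of $\Lambda_m$, and take corridors of width $m/10$ along the line through
\[
(m/2,-2m),\quad(m/2,14m),\quad(9m,14m),\quad(9m,-14m).
\]
By (\ref{eq:route}) and (\ref{eq:box}), $\PP(\cA_3)\ge c\pi^+(m)$. Let $\mathfrak B$ consist of the tracks in $\Lambda_{n+1}\setminus\Lambda_{6m}$ that cross $[6m,12m]\times[-12m,12m]$ from left to right and end outside $\Lambda_n$. By symmetry, $\PP(\cB)\ge\pi^+(6m,n)/4$. Paths realizing $\cA_3$ cross this rectangle vertically, so $w=0$. As $1-(1-q)^\kappa\ge\kappa q$, inequality (\ref{eq:glue}) gives $\pi^+(n)\ge\kappa\PP(\cA_3)\PP(\cB)$, proving (\ref{eq:qm}).

The lower bound in (\ref{eq:two}) follows in the same way, using a route to $y$ and taking for $\cB$ the incoming arm at $y$ from the prescribed side. The upper bound holds because the arms of length $\|y\|/3$ at $o$ and at $y$ are independent.

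For (\ref{eq:product}) we adapt an argument of \cite{BK}. In $\Lambda_{2n}$, explore the set $\cO$ reachable from within distance $1$ of the left side, following links only from neurons with negative abscissa. Call the other neurons of $\cO$ exits. They lie within distance $1$ of the vertical axis, so $Cn/m$ translates of $\Lambda_{m-1}$ centered on that axis cover them. Each translate contains an exit with probability at most $\pi^-(m,n)$. The last vertex in $\cO$ of a left-to-right crossing is an exit. The remainder of the crossing avoids $\cO$ and starts in the concentric translate of $\Lambda_m$. By the exploration bound, $c\le\PP(\cH(4n,4n))\le C(n/m)\pi^-(m,n)\pi^+(m,n)$.

Combining (\ref{eq:qm}) and (\ref{eq:product}), for $1\le m\le n$ we get
\begin{equation}\label{eq:regular}
\pi^\pm(m)\le C\frac nm\,\pi^\pm(n),\qquad\pi^+(m)\pi^-(m)\le C\frac nm\,\pi^+(n)\pi^-(n).
\end{equation}
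The case $m=1$ completes the proof of (\ref{eq:arms}).

\medskip
{\it Statement 2: hyperscaling.} Put $s_n=n^2\pi^-(n)$, so that $s_n\ge cn$. By (\ref{eq:mecke}), (\ref{eq:two}) and (\ref{eq:regular}), the expected number of neurons of the avalanche in $\Lambda_n$ is at most $Cs_n\pi^+(n)$. The avalanche leaves $\Lambda_n$ with probability $\pi^+(n)$. Markov's inequality therefore gives $\PP(S\ge s_n)\le C\pi^+(n)$.

For the converse, let $Q=(15n,0)+\Lambda_n$. Let $W$ count the neurons of the avalanche in $Q$, and let $V$ count the neurons $v$ in $Q$ that have an ancestor outside $x_v+\Lambda_n$. Let $\cF$ be the event that the avalanche leaves $\Lambda_n$. Then $W\le V{\bf 1}_\cF$, and $V$ is independent of $\cF$. By (\ref{eq:two}), $\EE[W\mid\cF]\ge cs_n$.

Add two neurons $u,v$ in $Q$ with independent types, and let $d=\|x_u-x_v\|$. Suppose that $9\le d\le n/2$ and both are counted by $V$. Then each has an incoming arm of length $d/3$, and a path enters $x_u+\Lambda_{2d}$ from outside $x_u+\Lambda_n$. These three events are determined in disjoint regions. By (\ref{eq:qm}) and (\ref{eq:regular}), their joint probability is
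\[
\pi^-(d/3)^2\,\pi^-(2d,n)\le C\,\frac nd\,\pi^-(n)^2.
\]
The same bound holds for $d>n/2$, using only the first two events. For $d<9$ it follows from $\pi^-(18,n)\le C\pi^-(n)$ and $\pi^-(n)\ge c/n$. Since $\EE V=4\lambda s_n$, integration by (\ref{eq:mecke}) gives $\EE V^2\le Cs_n^2$. The Paley--Zygmund inequality, conditionally on $\cF$, now yields $\PP(S\ge cs_n)\ge c\pi^+(n)$. By (\ref{eq:regular}), $s_{Kn}\ge cKs_n$ and $\pi^+(Kn)\ge c\pi^+(n)/K$. Replacing $n$ by $Kn$ for a large constant $K$ proves (\ref{eq:hyper}).

\medskip
{\it Statement 2: tails.} If $n$ is a small multiple of $\sqrt s$, then $\Lambda_n$ contains $s$ or more neurons with exponentially small probability. So (\ref{eq:arms}) and $T\le S$ give the upper bounds in (\ref{eq:tails}), after decreasing $\delta$.

For large $s$, let $n$ be the least positive integer with $s_n\ge s$. Then $s_n\le4s$ and $n\ge\sqrt s$. By (\ref{eq:hyper}) and (\ref{eq:arms}),
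\begin{equation}\label{eq:lower}
\PP(S\ge s)\ge c\pi^+(n),\qquad\pi^+(n)\ge\frac c{n\pi^-(n)}\ge c\,\big(s\,\pi^-(n)\big)^{-1/2}.
\end{equation}
Since links have length at most $1$, also $\PP(T\ge t)\ge\pi^+(t)\ge c/(t\pi^-(t))$. The upper bound on $\pi^-$ in (\ref{eq:arms}) now gives both lower bounds in (\ref{eq:tails}).

In the vector model with equal energies, the map $(x,e)\mapsto(x+He,-e)$ preserves the intensity, reverses the kernel, and moves positions by at most $1$. Hence $\pi^-(n+2)\le\pi^+(n)$, and so $\pi^-(n)\le C\pi^+(n)$. Then (\ref{eq:lower}) gives $\pi^+(n)^3\ge c/s$, and (\ref{eq:arms}) gives $\pi^+(t)^2\ge c/t$. These are the improved bounds.

\medskip
{\it Statement 3.} Let $\lambda>\lambda_c$. The density of $\PP_\lambda$ with respect to $\PP_{\lambda_c}$ on $\Lambda_{n+1}$ has second moment $\exp((\lambda-\lambda_c)^2|\Lambda_{n+1}|/\lambda_c)$. For $\lambda\le\lambda_c+1$, the Cauchy--Schwarz inequality and (\ref{eq:arms}), with $n=1/(\lambda-\lambda_c)$, give the upper bound on $\theta^\pm$. For larger $\lambda$ it is trivial.

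From now on constants may depend on $\lambda$. Iterating the second inequality of (\ref{eq:double}) with (\ref{eq:fast}), in the network and its reverse, gives
\begin{equation}\label{eq:finite}
\theta^\pm>0,\qquad\pi^\pm(n)-\theta^\pm\le Ce^{-n^c}.
\end{equation}

Take a route to an added neuron $y$. By (\ref{eq:route}) and (\ref{eq:fast}), $\PP(\cA_0\setminus\cA_k)\le Ce^{-n^c}$. Apply (\ref{eq:glueF}) in the reversed network, with $\cA$ the incoming arm at $y$ from the prescribed side, $\cB=\cA_k$ and $\cF=\cA_0$. This is allowed because $Z$ avoids both $y$ and $\Lambda_{n+1}$. Summing over the sixteen choices of sides gives
\[
\PP\big(o\leadsto\Real^2\setminus\Lambda_n,\ \ \Real^2\setminus(y+\Lambda_n)\leadsto y,\ \ o\not\leadsto y\big)\le Ce^{-n^c},\qquad10n\le\|y\|\le30n.
\]
By (\ref{eq:mecke}) and the Borel--Cantelli lemma, almost surely for all large integers $n$ this failure occurs for no pair of neurons $u',v$ with $x_v\in\Lambda_n$ and $10n\le\|x_{u'}-x_v\|\le30n$.

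Let $u$ have an infinite avalanche, and let $v$ have infinitely many ancestors. An infinite path starts at $u$. For large $n$, pick $u'$ on it at distance about $20n$ from $v$. Then $u\leadsto u'\leadsto v$. Thus every infinite avalanche contains all neurons with infinitely many ancestors. Any other member $v$ that lies far enough from the origin has finitely many ancestors, one of them outside $x_v+\Lambda_{\|x_v\|/2}$. By (\ref{eq:mecke}) and (\ref{eq:finite}), the expected number of such neurons in the plane is finite.

Finally, let $\mathcal K$ be the set of neurons that have both an infinite avalanche and infinitely many ancestors. It contains every infinite strongly connected component, and we have just shown that its members reach one another. By (\ref{eq:finite}) and ergodicity, with positive probability a large fixed square contains a neuron $v$ with infinitely many ancestors and a neuron $u$ with an infinite avalanche. Adding a chain from $v$ to $u$ puts both in $\mathcal K$. By (A3) and (\ref{eq:mecke}), $\mathcal K$ is therefore nonempty with positive probability. By ergodicity it is almost surely infinite. $\square$

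\subsection*{Proof of Proposition \ref{prop:long}}

Rescale so that $H=1$ and $R\to0$. Explore the avalanche by processing one found neuron at a time: reveal its axon direction, and then its targets not yet found. The direction is uniform given the past, since incoming links do not depend on it. Say that a {\it collision} occurs if the new axon tip is within $4R$ of an earlier tip. For each earlier tip this has conditional probability at most $CR$. Without a collision, the new targets are a Poisson$(z)$ number of uniform points in the disc of radius $2R$ about the tip. The exploration can thus be coupled with a branching random walk until the first collision. In every case the number of new targets is dominated by a Poisson$(z)$ variable, so $z_c\ge1$.

Fix $z>1$ and $\epsilon>0$, and tile the plane by squares of side $\sqrt t$, one of them centered at the origin. By the central limit theorem, uniformly in $R\le1$, a single walk started anywhere in a tile lies in a prescribed adjacent tile after $t$ steps with probability at least $c$, for all large $t$. Fix such a $t$ with $cz^t\ge2$. By Chebyshev's inequality there are $j$ and $J$, independent of $R$, with the following property. From any $j$ particles in a tile, with probability at least $1-\epsilon$, generation $t$ has at least $j$ particles in each adjacent tile, and there are at most $J$ particles up to that generation.

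With positive probability $o$ has at least $j$ targets in the central tile; assign $j$ of them to it. Examine the tiles with assigned neurons one at a time, each only once. To examine a tile, process its $j$ neurons and their descendants until generation $t$ is found. Declare failure at a collision, if more than $J$ neurons would have to be processed, or if some adjacent tile gets fewer than $j$ neurons of generation $t$. Otherwise assign $j$ of these unprocessed neurons to each adjacent tile that has had none.

An examination stays within a bounded distance of its tile. The number of earlier tips with which it can collide is therefore bounded independently of $R$. For small $R$, each examination succeeds with conditional probability at least $1-2\epsilon$. The successful tiles thus dominate the cluster of the origin in site percolation with that parameter \cite{Grimmett}. For small $\epsilon$ this gives $\theta^+>0$, so $z_c\le z$. Hence $z_c\to1$.

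A collision among the first $s$ tips has probability at most $Cs^2R$. Therefore $\PP_{\lambda_c}(S=s)$ differs by $o(1)$ from the probability $e^{-z_cs}(z_cs)^{s-1}/s!$ that a Poisson$(z_c)$ branching process has total size $s$. $\square$

\end{document}
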